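\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bR}{\beta^{\mathrm{R}}}
\allowdisplaybreaks

\title{A phase transition for nonparametric tests of independence for circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest power that a test of independence between two angles can guarantee when their marginal distributions are unknown. The alternatives are Wehrly--Johnson models whose trigonometric orders $r_1,r_2$ may grow at any rate slower than the sample size $n$. We (\textit{i}) show, for every $n$, that no test improves on the best cyclic rank test by more than one observation and (\textit{ii}) obtain the limit of the rank likelihood ratio at all such orders. Unknown marginals cost nothing asymptotically if and only if both orders are $o(\sqrt n)$. When both orders grow faster than $\sqrt n$, there is a sharp threshold. For a von Mises link with mean resultant length $\rho$ and $\gamma=\lim n^2\rho^2/(2\pi^2r_1r_2)$, the optimal power at level $\alpha$ tends to $\Phi(\{-\log(1-\gamma^2)\}^{1/2}-z_{1-\alpha})$ if $\gamma<1$, and to one if $\gamma\ge1$. Explicit rank tests come arbitrarily close to these limits. At the threshold, the quadratic one has power $26\%$ at the $5\%$ level.
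\end{abstract}

\section{Introduction}

This paper asks how well independence between two circular random variables $\vartheta^{(1)}$ and $\vartheta^{(2)}$ can be tested when nothing is known about their marginal distributions. The data are $n$ independent copies of the pair, and the null hypothesis $\mathcal H_0$ is that its components are independent. For a given pattern of dependence, we seek the largest power that a level-$\alpha$ test can guarantee for all marginals, and a test that delivers it.

The standard way of separating dependence from marginals on the torus is the construction of \citet{WJ}, studied further by \citet{JPK}. Tests based on cyclic ranks go back to \citet{Rothman}, \citet{Mardia} and \citet{FL}; see \citet{Majumdar} for a recent proposal. \citet{GLMV} introduced tests based on joint trigonometric moments of arbitrary orders $(r_1,r_2)$. They proved that the tests of orders $(1,\pm1)$ are locally and asymptotically maximin within the bivariate cosine von Mises model, and they obtained a consistent omnibus test by summing over all orders. Their results leave open what the best test is at other orders, and what it is when the marginals belong to no parametric family.

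The classical theory suggests a simple answer. Against a fixed direction of contiguous alternatives to independence, ranks are asymptotically sufficient \citep{HSS}, so one would replace the angles by their uniform scores and use the matching trigonometric moment. However, that theory is not uniform in the direction, and it does not cover the oscillating dependence that motivates many omnibus tests. Work beyond it has obtained minimax rates over smoothness classes \citep{BKS}, detection boundaries for sparse dependence \citep{AHV}, and the power of particular rank statistics \citep{ADN,BG}. We know of no earlier determination of the optimal power in a regime where ranks fail to be sufficient and their likelihood ratio undergoes a phase transition.

Such transitions are familiar for spiked random matrices \citep{BBP}. Likelihood ratios with a limiting log-variance of the form $-\log(1-\gamma^2)$ appear in \citet{ALR}, \citet{OMH} and \citet{EAJ}. We borrow from this literature the use of sub-Gaussian bounds for second moments \citep{PWBM} and the $L^2$ comparison behind small subgraph conditioning \citep{Janson}. Our setting differs in that the noise is a uniform permutation, and the role of the spike is played by the dependent spacings that ranks discard.

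We first reduce the problem over all tests to one about cyclic ranks, at the cost of at most one observation (Section~\ref{sec:model}). We then find the limiting optimal power for all orders $o(n)$ (Section~\ref{sec:power}). The classical answer holds exactly when both orders are $o(\sqrt n)$. When both exceed $\sqrt n$, independence and dependence are separated by a sharp threshold, whose location we compute. Finally, we give rank statistics that approach the optimal power (Section~\ref{sec:tests}). All proofs are in Appendix~\ref{sec:proofs}.

\section{Testing with unknown marginals}\label{sec:model}

\subsection{Alternatives and maximin power}

We identify the circle $\T$ with the reals modulo $2\pi$ and take densities with respect to uniform distributions. Let $g$ be a bounded density on $\T$, called the \emph{link}, and let $r_1,r_2$ be positive integers. Let $(U,V)$ have the density
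\begin{equation}\label{eq:model}
(u,v)\mapsto g(r_1u-r_2v),
\end{equation}
whose marginals are uniform. We observe $n$ independent copies of
\[
\big(\vartheta^{(1)},\vartheta^{(2)}\big)=\big(\Psi_1(U),\Psi_2(V)\big),
\]
where $\Psi=(\Psi_1,\Psi_2)$ is an unknown pair of orientation-preserving diffeomorphisms of $\T$. The marginals thus have arbitrary smooth positive densities, and $\mathcal H_0$ corresponds to $g\equiv1$. The orders $r_1=r_2=1$ give the Wehrly--Johnson family. Orders of opposite signs are obtained by reflecting one angle.

Fix $\alpha\in(0,1)$. The object of this paper is the maximin power
\[
\beta_n:=\sup_\phi\,\inf_\Psi\E_{g,\Psi}[\phi],
\]
where the supremum is over \emph{all} tests $\phi$ such that $\E_{1,\Psi}[\phi]\le\alpha$ for every $\Psi$.

\subsection{Reduction to cyclic ranks}

The cyclic ranks record the cyclic order of the observations on each circle. Their distribution does not depend on $\Psi$. By the formula of \citet{Hoeffding}, their likelihood ratio is
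\[
L_n:=\E_0\Big[\prod_{i=1}^ng(r_1U_i-r_2V_i)\,\Big|\,\text{cyclic ranks}\Big],
\]
where $\E_0$ refers to $\mathcal H_0$. The most powerful level-$\alpha$ cyclic rank test rejects for large $L_n$ and has power
\begin{equation}\label{eq:NP}
\bR_n=\inf_{c\ge0}\big\{c\alpha+1-\E_0[\min(L_n,c)]\big\}.
\end{equation}
The diffeomorphism group of the circle is not amenable, so the Hunt--Stein theorem does not justify a restriction to such tests. The next result takes its place. Its proof uses Ramsey's theorem to make a procedure order-invariant, an idea found in \citet{MSM}; see also \citet{YC}.

\begin{proposition}\label{prop:HS}
For every $n\ge2$, every bounded link and all orders, $\bR_n\le\beta_n\le\bR_{n+1}$.
\end{proposition}

The same proof applies to real-valued data with unknown increasing transformations and copula densities $g(2\pi(r_1u-r_2v)+\theta)$, where $\theta$ is unknown. The limits below therefore hold for that problem too.

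\section{Optimal power against trigonometric alternatives}\label{sec:power}

We now let the link and the orders depend on $n$. Write $g_n(\theta)=\sum_{a\in\Z}\hat g_n(a)e^{\ii a\theta}$, and let $\rho_n:=|\hat g_n(1)|>0$ be the mean resultant length of the link. The following conditions are assumed from here on.
\begin{itemize}
\item[(A1)] $r_j=o(n)$ and $r_j/\sqrt n\to\tau_j\in[0,\infty]$, $j=1,2$, with $\tau_1\ge\tau_2$.
\item[(A2)] $|\hat g_n(a)|/\rho_n\to h_a$ for each $a\ge1$, and $H_a:=\sup_n|\hat g_n(a)|/\rho_n$ satisfies $\sum_{a\ge1}a^2H_a<\infty$.
\item[(A3)] $\gamma_n:=n\rho_n^2s_1s_2\to\gamma\in[0,\infty]$, where
\[
s_j:=1\quad\text{if }\tau_j<\infty,\qquad s_j:=\frac{\sqrt n}{\sqrt2\,\pi r_j}\quad\text{if }\tau_j=\infty.
\]
\end{itemize}
The existence of the limits and the ordering of the $\tau_j$ can be arranged by taking subsequences and exchanging the angles. Always $h_1=1$. Von Mises, wrapped Cauchy and cardioid links with $\rho_n\to0$ satisfy (A2) with $h_a=0$ for $a\ge2$. Mixtures of the uniform density with a fixed smooth link give other sequences $(h_a)$. We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}:=\Phi^{-1}(1-\alpha)$.

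\subsection{High orders and the phase transition}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\tau_1=\tau_2=\infty$, so that
\[
\gamma=\lim_{n\to\infty}\frac{n^2\rho_n^2}{2\pi^2r_1r_2},
\]
and suppose that $ah_a^2\le1$ for all $a\ge1$.
\begin{itemize}
\item[(i)] If $\gamma<1$, then $\log L_n$ converges weakly under $\mathcal H_0$ to $\mathcal N(-\Sigma^2/2,\Sigma^2)$, and
\[
\beta_n\to\Phi(\Sigma-z_{1-\alpha}),\qquad\text{where}\quad\Sigma^2:=-\sum_{a\ge1}\log\big(1-\gamma^2h_a^4/a^4\big).
\]
\item[(ii)] If $\gamma\ge1$, then $\beta_n\to1$.
\end{itemize}
\end{theorem}

Thus the threshold lies at $n\rho_n=\pi\sqrt{2r_1r_2}$ and depends on the link only through its first trigonometric moment. Below the threshold, no test has two vanishing error probabilities uniformly in the marginals. This is so even though $n\rho_n^2\to\infty$ when $\gamma>0$, which makes the problem trivial for known marginals.

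The condition $ah_a^2\le1$ holds for the three classical links above. It also holds for mixtures of the uniform density with a wrapped Cauchy link of parameter at most $2^{-1/2}$. Without it, the proof gives (\textit{i}) when $\gamma\sup_aah_a^2<1$ and (\textit{ii}) when $\gamma\sup_ah_a^2/a^2\ge1$.

The following heuristic explains the result. Given the ranks, the phase $r_1U$ performs a random walk as one moves through the ordered sample, and it forgets its starting value after about $n^2/r_1^2$ steps. The first circle therefore splits into about $r_1^2/n$ arcs with unrelated unknown phases, and similarly for the second. The trigonometric moments computed over products of arcs form a large noisy matrix. Under the alternative, its mean has rank one.

\subsection{Low and intermediate orders}

When an order is $O(\sqrt n)$, its phase error stays bounded and converges to a Brownian bridge. For $\tau_j<\infty$, let $w_j(u):=\Theta_j+2\pi\tau_jB_j(u)$, $u\in[0,1]$, where the $\Theta_j$ are uniform angles and the $B_j$ are standard Brownian bridges, all independent. Put
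\[
J_a(w,w'):=\int_0^1e^{\ii a\{w(u)-w'(u)\}}\,du.
\]
Define a random element $\Xi$, and a covariance function $\Gamma$ on its range, by
\begin{align*}
\Xi&:=(w_1,w_2),&\Gamma(\Xi,\Xi')&:=2\gamma\sum_{a\ge1}h_a^2\Rea\big\{J_a(w_1,w_1')\overline{J_a(w_2,w_2')}\big\}&&\text{if }\tau_1<\infty,\\
\Xi&:=w_2,&\Gamma(\Xi,\Xi')&:=\gamma^2\sum_{a\ge1}a^{-2}h_a^4\,|J_a(w_2,w_2')|^2&&\text{if }\tau_2<\tau_1=\infty.
\end{align*}

\begin{theorem}\label{thm:low}
Let $\tau_2<\infty$. If $\gamma<\infty$, then $L_n$ converges weakly under $\mathcal H_0$ to
\[
L:=\E\big[\exp\{G(\Xi)-\Gamma(\Xi,\Xi)/2\}\,\big|\,G\big],
\]
where $G$ is a centred Gaussian process with covariance $\Gamma$, independent of $\Xi$. Moreover, $\beta_n$ converges to the right-hand side of \eqref{eq:NP} with $L$ in place of $L_n$. If $\gamma=\infty$, then $\beta_n\to1$.
\end{theorem}

Table~\ref{tab} collects the cases with a closed form. In all cases covered by the two theorems, the detection boundary is
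\[
\rho_n^2\asymp\frac1n\max\Big(1,\frac{r_1}{\sqrt n}\Big)\max\Big(1,\frac{r_2}{\sqrt n}\Big).
\]
For fixed $r_2$, the boundary for $\rho_n$ moves from the parametric rate $n^{-1/2}$ towards $n^{-1/4}$ as $r_1$ approaches $n$. The latter is the rate of Chatterjee's correlation \citep{ADN}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Orders & $\gamma_n$ & Limit of $\beta_n$\\
\hline
$r_1,r_2\ll\sqrt n$ & $n\rho_n^2$ & $\mathrm P\{\chi^2_2(2\gamma)>\chi^2_{2;1-\alpha}\}$\\
$r_2\ll\sqrt n\ll r_1$ & $n^{3/2}\rho_n^2/(\sqrt2\pi r_1)$ & $\Phi(\gamma-z_{1-\alpha})$\\
$r_1,r_2\gg\sqrt n$ & $n^2\rho_n^2/(2\pi^2r_1r_2)$ & $\Phi(\{-\log(1-\gamma^2)\}^{1/2}-z_{1-\alpha})$ if $\gamma<1$; $1$ if $\gamma\ge1$\\
\hline
\end{tabular}
\caption{\small Limiting maximin power for von Mises, wrapped Cauchy and cardioid links. Here $\chi^2_2(2\gamma)$ has noncentrality $2\gamma$, and $\chi^2_{2;1-\alpha}$ is the central quantile.}\label{tab}
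\end{table}

We can now say exactly when the marginals matter. Let $\beta_n^{\mathrm O}$ be the maximin power of an oracle who knows $\Psi_1$ and $\Psi_2$ up to rotations of their arguments.

\begin{corollary}\label{cor}
Suppose that $n\rho_n^2$ has a finite positive limit. Then $\beta_n^{\mathrm O}-\beta_n\to0$ for all $\alpha\in(0,1)$ if and only if $r_1$ and $r_2$ are both $o(\sqrt n)$.
\end{corollary}

\section{Tests attaining the optimal power}\label{sec:tests}

The statistic $L_n$ is an integral of dimension growing with $n$. At high orders it can be replaced by simpler statistics. Consider the polynomial
\[
L_n(t):=\E_0\Big[\prod_{i=1}^n\big\{1+t\big(g_n(r_1U_i-r_2V_i)-1\big)\big\}\,\Big|\,\text{cyclic ranks}\Big],
\]
for which $L_n(0)=1$ and $L_n(1)=L_n$. Its coefficient of degree $d$ is a sum over the $d$-subsets of the sample. Let $T_{n,D}$ be the sum of the Taylor coefficients at zero of $\log L_n(t)$ up to degree $D$, and let $\phi_D^{(n)}$ be the exact level-$\alpha$ test that rejects for large $T_{n,D}$. This test is distribution-free and rotation invariant.

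The linear coefficient vanishes. If $R_i$ and $S_i$ are the ranks of the two angles from arbitrary origins, then
\[
T_{n,2}=2\sum_{a\ge1}|\hat g_n(a)|^2\sum_{i<j}\Rea\big\{A_{ar_1}(R_i-R_j)\overline{A_{ar_2}(S_i-S_j)}\big\},
\]
where $A_r(d):=\E[e^{2\pi\ii rW}]$ with $W\sim\mathrm{Beta}(d,n-d)$, and rank differences are reduced to $\{1,\dots,n-1\}$. This is a double sum of products of kernels, like the leading term of the omnibus statistic of \citet{GLMV}.

For $\tau_1=\infty$ and $\tau_2\in\{0,\infty\}$, define a power series $K(z)=\sum_dK_dz^d$ by
\begin{equation}\label{eq:K}
K(z):=z^2\gamma^2\sum_{a\ge1}\frac{h_a^4}{a^2}\quad\text{if }\tau_2=0,\qquad
K(z):=-\sum_{a\ge1}\log\Big(1-\frac{z^2\gamma^2h_a^4}{a^4}\Big)\quad\text{if }\tau_2=\infty.
\end{equation}

\begin{proposition}\label{prop:tests}
Let $\tau_1=\infty$, $\tau_2\in\{0,\infty\}$, $0<\gamma<\infty$ and $D\ge2$. Put $\Sigma_D^2:=\sum_{d\le D}K_d$ and $\mu_D:=-\frac12\sum_{d\le D/2}K_d$. Then $T_{n,D}$ converges weakly to $\mathcal N(\mu_D,\Sigma_D^2)$ under $\mathcal H_0$ and to $\mathcal N(\mu_D+\Sigma_D^2,\Sigma_D^2)$ under the alternative. The power of $\phi_D^{(n)}$ thus tends to $\Phi(\Sigma_D-z_{1-\alpha})$.
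\end{proposition}

When $\tau_2=0$, the quadratic test $\phi_2^{(n)}$ is asymptotically maximin among all tests. Under the conditions of Theorem~\ref{thm:main}, the limiting power of $\phi_D^{(n)}$ increases to the optimal one as $D\to\infty$, on both sides of the threshold, but no fixed $D$ reaches it. For a von Mises link, $\Sigma_D^2=\sum_{m\le D/2}\gamma^{2m}/m$. At $\gamma=1$ and $\alpha=5\%$, the quadratic test has limiting power $0.26$, while the optimal power tends to one.

Three limitations should be noted. The tests use the orders $r_1,r_2$, and we do not determine the cost of adapting to them. Orders proportional to $n$ are not covered. Finally, the marginals that are least favourable in Proposition~\ref{prop:HS} are very concentrated, so uniform smoothness bounds on the marginals could allow more power.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:HS}]
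The first inequality is immediate. Let $\phi$ have level $\alpha$ and power at least $b$ for all $\Psi$. Fix $\varepsilon>0$, and let $\bar\phi$ be $\phi$ rounded down to a multiple of $\varepsilon$. Let $J$ and then $N$ be large integers.

Choose $u_1<\dots<u_N$ and $v_1<\dots<v_N$ in $(0,2\pi)$ so that every sample formed from $n$ distinct $u$'s and $n$ distinct $v$'s is a Lebesgue density point of the level set of $\bar\phi$ containing it. Almost every choice has this property. Colour each subset $\{m_1<\dots<m_{2n}\}$ of $\{1,\dots,N\}$ by the table of values
\[
\bar\phi\big((u_{m_{\sigma(i)}},v_{m_{n+\sigma'(i)}})_{i\le n}\big),
\]
indexed by the permutations $\sigma,\sigma'$ of $\{1,\dots,n\}$. There are finitely many colours. By Ramsey's theorem, for $N$ large there are $2J$ indices all of whose $2n$-subsets have the same colour. Keep the $u$'s with the first $J$ of these indices and the $v$'s with the last $J$. On samples formed from distinct retained values, $\bar\phi$ equals a function $\phi^*$ of the ordinary ranks in $(0,2\pi)$.

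Divide $[0,2\pi)$ into $J$ equal arcs. Let $\Psi_1$ be a diffeomorphism that maps the $j$th arc, except for short pieces at its ends, affinely onto an interval of length $\delta$ centred at the $j$th retained $u$. Define $\Psi_2$ likewise. For $J$ large, and short enough end pieces and $\delta$, we have
\[
\bar\phi\big((\Psi_1(U_i),\Psi_2(V_i))_{i\le n}\big)=\phi^*\big(\text{ranks of }(U_i,V_i)_{i\le n}\big)
\]
with probability at least $1-\varepsilon$ under $\mathcal H_0$. Indeed, with high probability the coordinates fall in the middle parts of distinct arcs, and the transformed sample is then uniform on a small cube around a density point.

For any $(u_0,v_0)$, apply the assumptions on $\phi$ to the diffeomorphisms $\Psi_1(\cdot-u_0)$ and $\Psi_2(\cdot-v_0)$. It follows that $\phi^*$, computed from the ranks with origins $u_0$ and $v_0$, has level at most $\alpha+\varepsilon$ and power at least $b-\varepsilon(1+\|g\|_\infty^n)$. The functions $\phi^*$ range over a compact set, so we can let $\varepsilon\to0$. We obtain one $\phi^*$ with level $\alpha$ and power at least $b$ for all origins. Taking an additional observation as $(u_0,v_0)$ gives a cyclic rank test based on $n+1$ observations. Hence $b\le\bR_{n+1}$.
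\end{proof}

The remaining proofs compute mixed moments of $L_n(t)$. These are permanents, which Lemma~\ref{lem:per} reduces to exponentials of overlaps between independent sets of order statistics. Lemmas~\ref{lem:overlap} and~\ref{lem:sharp} control the overlaps, and Lemma~\ref{lem:mom} gives the limits. For estimates related to Lemma~\ref{lem:per}, see \citet{McCullagh} and \citet{HNW}. We write $\avg$ for an average over indices.

\begin{lemma}\label{lem:per}
There are absolute constants $\eta_0,C>0$ with the following property. Let $Z$ be a complex $n\times n$ matrix with $\eta:=\max|Z_{ij}|\le\eta_0$. Put $\bar Z:=\avg_{i,j}Z_{ij}$ and $v:=\avg_i|\avg_jZ_{ij}|^2+\avg_j|\avg_iZ_{ij}|^2$. Then
\[
\frac1{n!}\sum_\sigma\prod_{i=1}^n(1+Z_{i\sigma(i)})=\exp(n\bar Z+\epsilon),\qquad|\epsilon|\le C(\eta+nv).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
Suppose first that all row and column sums of $Z$ vanish. The left-hand side is
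\[
1+\sum_{d=1}^n\frac{(n-d)!}{d!\,n!}\sum_{\boldsymbol i,\boldsymbol j}\prod_{k=1}^dZ_{i_kj_k},
\]
where $\boldsymbol i$ and $\boldsymbol j$ are injective $d$-tuples. Write the indicator that $\boldsymbol i$ is injective as $\sum_\varsigma\operatorname{sgn}(\varsigma)1\{\boldsymbol i\circ\varsigma=\boldsymbol i\}$, with $\varsigma$ a permutation of $\{1,\dots,d\}$, and do the same for $\boldsymbol j$. A permutation with a fixed point contributes zero, because the corresponding index is summed freely. The inner sum is therefore at most $\eta^dN_d^2$ in modulus, where $N_d$ is the sum of $n^{\mathrm{cycles}(\varsigma)}$ over derangements $\varsigma$. For $0<t\le1/2$,
\[
\sum_dN_d\frac{t^d}{d!}=\exp\Big(n\sum_{m\ge2}\frac{t^m}m\Big)\le e^{nt^2}.
\]
Taking $t=\frac12\sqrt{d/n}$ gives $N_d\le d!\,(4n/d)^{d/2}e^{d/4}$. Since $\binom nd\ge(n/d)^d$, the $d$th term is at most $(7\eta)^d$. The left-hand side is thus $1+O(\eta)$.

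In general we rescale rows and columns. Consider pairs $(p,q)$ of complex vectors with mean zero and entries of modulus at most $1/2$. Put
\[
\zeta_i:=\avg_jZ_{ij}(1+q_j),\qquad1+p_i':=\frac{(1+\zeta_i)^{-1}}{\avg_k(1+\zeta_k)^{-1}},
\]
and define $q'$ from $p$ symmetrically. We have $|p_i'|\le C(|\zeta_i|+\avg_k|\zeta_k|)=O(\eta)$. For small $\eta_0$, Brouwer's theorem gives a fixed point $(p,q)$. All row and column means of the matrix $(1+p_i)(1+Z_{ij})(1+q_j)$ then equal a common number $\mu$.

In the norm $\|p\|^2:=\avg_i|p_i|^2$, we have $\|p\|\le C(\sqrt v+\eta\|q\|)$, and symmetrically for $q$. So $\|p\|+\|q\|\le C\sqrt v$, and averaging the rescaled matrix gives $\mu=1+\bar Z+O(v)$. By the first case, the quantity to be evaluated equals
\[
\mu^n\prod_i(1+p_i)^{-1}\prod_j(1+q_j)^{-1}\{1+O(\eta)\}.
\]
The two products are $\exp\{O(nv)\}$ because $p$ and $q$ have mean zero. Finally, $n\log\mu=n\bar Z+O(nv)$ because $|\bar Z|^2\le v$.
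\end{proof}

From now on, expectations are under $\mathcal H_0$ and $\gamma<\infty$, unless stated otherwise. Since $\sqrt n\,s_j\to\infty$, we have $\rho_n\to0$. We use the sub-exponential and sub-Gaussian Orlicz norms, which satisfy $\|AB\|_{\psi_1}\le\|A\|_{\psi_2}\|B\|_{\psi_2}$.

On each circle, number the observations counterclockwise from one chosen at random. Put $x_j:=r_1U_{(j)}$ and $y_j:=r_2V_{(j)}$, $j\in\Z/n\Z$, and let $\sigma$ be the permutation that pairs them. Then $x$, $y$ and $\sigma$ are independent, $\sigma$ is uniform, and
\begin{equation}\label{eq:Ln}
L_n(t)=\E\Big[\prod_j\big\{1+t\big(g_n(x_j-y_{\sigma(j)})-1\big)\big\}\,\Big|\,\sigma\Big].
\end{equation}
The law of $x$ is invariant under cyclic shifts, and
\[
x_j=x_0+\omega(E_1+\dots+E_j),\qquad\omega:=2\pi r_1/n\to0.
\]
Here $x_0$ is uniform and, independently, $E_1,\dots,E_n$ are independent standard exponential variables conditioned to sum to $n$. We call the model without this conditioning the \emph{free model}. Relative to the free model, $(E_1,\dots,E_m)$ has density
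\begin{equation}\label{eq:dens}
f_{n-m}(n-E_1-\dots-E_m)/f_n(n),
\end{equation}
where $f_k$ is the $\mathrm{Gamma}(k,1)$ density. If $m\le(1-\varepsilon)n$, this is at most $C\varepsilon^{-1/2}$.

Let $x^1,\dots,x^p$ be independent copies of $x$, and put $\bx_j:=(x_j^1,\dots,x_j^p)$. For $\ba\in\Z^p\setminus\{0\}$, write $|\ba|:=\sum_k|a_k|$ and define the \emph{overlap}
\[
X(\ba):=\frac1n\sum_{j=1}^ne^{\ii\ba\cdot\bx_j}.
\]
Call $\ba$ \emph{balanced} if $\sum_ka_k=0$. Let $X_a^{kl}$ be the overlap with $a_k=a$, $a_l=-a$ and all other entries zero. Define $Y(\ba)$ and $Y_a^{kl}$ from $y$ in the same way. The next two lemmas apply equally to them. Constants may depend on $p$.

\begin{lemma}\label{lem:overlap}
The following statements hold as $n\to\infty$.
\begin{itemize}
\item[(i)] Uniformly in $\ba$, $\|X(\ba)\|_{\psi_2}\le C|\ba|s_1$. If $\ba$ has just one nonzero entry, $\|X(\ba)\|_{\psi_2}\le Cn^{-1/2}$.
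\item[(ii)] For each fixed unbalanced $\ba$, $\|X(\ba)\|_{\psi_2}=o(s_1)$.
\item[(iii)] The variables $X_a^{kl}/s_1$, $k<l$, $a\ge1$, converge jointly in law. If $\tau_1<\infty$, the limits are $J_a(w^k,w^l)$, where the $w^k$ are independent copies of $w_1$. If $\tau_1=\infty$, they are independent, centred, circularly symmetric complex Gaussian variables with second absolute moments $a^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $X_{[m]}(\ba)$ be the contribution of $j=1,\dots,m$ to $X(\ba)$, and work first in the free model. Put $\theta_j:=\ba\cdot\bx_j$, $\nu:=\omega|\ba|$ and
\[
\varphi:=\E\big[e^{\ii(\theta_1-\theta_0)}\big]=\prod_k(1-\ii\omega a_k)^{-1}.
\]
Then
\begin{equation}\label{eq:mart}
(1-\varphi)nX_{[m]}(\ba)=M_m+\varphi(e^{\ii\theta_0}-e^{\ii\theta_m}),\qquad M_m:=\sum_{j=1}^m\big(e^{\ii\theta_j}-\varphi e^{\ii\theta_{j-1}}\big).
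\end{equation}
The martingale $M$ has increments with conditional $\psi_1$-norm at most $C\nu$. Bernstein's inequality gives
\[
\mathrm P(|M_m|>u)\le4\exp\big[-c\min\{u^2/(m\nu^2),u/\nu\}\big].
\]
Also $|1-\varphi|\le\nu$, so $|M_m|\le m\nu+2$ by \eqref{eq:mart}. Together these yield $\|M_m\|_{\psi_2}\le C(\nu\sqrt m+1)$, and hence
\begin{equation}\label{eq:psi}
\|X_{[m]}(\ba)\|_{\psi_2}\le C\,\frac{\omega|\ba|\sqrt m+1}{n|1-\varphi|}.
\end{equation}
By \eqref{eq:dens}, this also holds in the true model for $m\le2n/3$. Splitting the sum in two and using shift invariance extends it to $m=n$.

(\textit{i}) The first bound is trivial if $\tau_1<\infty$. If $\tau_1=\infty$, then $s_1=\sqrt2/(\omega\sqrt n)\to0$ and $|1-\varphi|\ge1-(1+\omega^2)^{-1/2}\ge\omega^2/4$ for large $n$. So \eqref{eq:psi} gives
\begin{equation}\label{eq:psi2}
\|X_{[m]}(\ba)\|_{\psi_2}\le Cs_1\big(|\ba|\sqrt{m/n}+s_1\big).
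\end{equation}
If $\ba$ has one nonzero entry, $X(\ba)$ is an average of $n$ independent centred variables of modulus one.

(\textit{ii}) Now $|1-\varphi|\ge\omega/2$ for large $n$, and \eqref{eq:psi} gives the bound $C(n^{-1/2}+r_1^{-1})$. This is $o(s_1)$ if $r_1\to\infty$. Along a subsequence with $r_1$ bounded, $x_j^k=x_0^k+2\pi r_1j/n+o_{\rm P}(1)$ uniformly in $j$. Summing a geometric series then shows that the bounded variable $X(\ba)$ tends to zero in probability.

(\textit{iii}) If $\tau_1<\infty$, use the weak convergence of the uniform quantile process to a Brownian bridge. The linear term $2\pi r_1j/n$ cancels in $x_j^k-x_j^l$.

Let $\tau_1=\infty$ and $m=\lfloor(1-\varepsilon)n\rfloor$ with $0<\varepsilon<1/2$. Take $\ba$ to be the index of $X_a^{kl}$, so that $\varphi=(1+a^2\omega^2)^{-1}$. In the free model, expanding the increments in \eqref{eq:mart} gives
\[
\frac{X_{[m]}(\ba)}{s_1}=\frac{\ii}{a\sqrt{2n}}\sum_{j=1}^me^{\ii\ba\cdot\bx_{j-1}}(E_j^k-E_j^l)+O_{\rm P}(\omega+s_1).
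\]
Consider finitely many of these martingales, together with $W^k:=n^{-1/2}\sum_{j\le m}(E_j^k-1)$, $k\le p$. The conditional covariances that involve one of the former, with or without conjugation, are constant multiples of sums $n^{-1}\sum_{j\le m}e^{\ii\boldsymbol b\cdot\bx_{j-1}}$. By \eqref{eq:psi2}, these tend to zero unless $\boldsymbol b=0$, which occurs only when a martingale is paired with its own conjugate. Lyapunov's condition holds. By the martingale central limit theorem \citep[Corollary 3.1]{HH}, the variables $X_{[m]}(\ba)/s_1$ converge to $\sqrt{1-\varepsilon}$ times the claimed limits, independently of the limits of the $W^k$.

By the local limit theorem, the density \eqref{eq:dens} of the $k$th copy is $\varepsilon^{-1/2}\exp\{-(W^k)^2/(2\varepsilon)\}+o(1)$, uniformly. The same convergence therefore holds in the true model. By \eqref{eq:psi2} and shift invariance, the remaining $n-m$ terms contribute $O(\sqrt\varepsilon+s_1)$ in $\psi_2$-norm. Let $\varepsilon\to0$.
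\end{proof}

The location of the threshold requires an exponential bound with the exact constant. We use two sharp inequalities, with integrals taken against the uniform distribution on $\T$. The first is the logarithmic Sobolev inequality \citep{Weissler}:
\[
\int\chi^2\log\chi^2\le2\int(\chi')^2\qquad\text{whenever }\int\chi^2=1.
\]
The second is the first Lebedev--Milin inequality \citep[Section 5.1]{Duren}:
\[
\log\int e^f\le\sum_{a\ge1}a|f_a|^2\qquad\text{for }f(\theta)=2\Rea\sum_{a\ge1}f_ae^{\ii a\theta}.
\]

\begin{lemma}\label{lem:sharp}
Let $\tau_1=\infty$, and let $c_1,\dots,c_A\ge0$ satisfy $ac_a<1$. Then
\[
\limsup_{n\to\infty}\E\exp\Big(\sum_{a\le A}c_a|X_a^{12}/s_1|^2\Big)<\infty.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Put $\theta_j:=x_j^1-x_j^2$. For $f(\theta)=2\Rea\sum_{a\le A}f_ae^{\ii a\theta}$, let
\[
\lambda(f):=\|f\|_\infty^2+2\omega^{-2}\sum_{a\le A}a|f_a|^2.
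\]
We claim that, in the free model,
\begin{equation}\label{eq:FK}
\E\exp\sum_{j=1}^mf(\theta_j)\le e^{m\lambda(f)}.
\end{equation}
This is trivial if $\|f\|_\infty>1$, so suppose that $\|f\|_\infty\le1$. The sequence $\theta_j$ is a stationary Markov chain whose transition operator $\mathcal P$ has Fourier multipliers $(1+a^2\omega^2)^{-1}$. That is, $\mathcal P^{-1}=1-\omega^2d^2/d\theta^2$. The left-hand side of \eqref{eq:FK} equals $\langle1,(\mathcal P^{1/2}e^f\mathcal P^{1/2})^m1\rangle$. It therefore suffices to prove that
\begin{equation}\label{eq:form}
\int e^f\chi^2\le e^{\lambda(f)}\Big\{1+\omega^2\int(\chi')^2\Big\}\qquad\text{whenever }\int\chi^2=1.
\end{equation}
The entropy inequality $\int F\chi^2\le\int\chi^2\log\chi^2+\log\int e^F$, applied to $F=2f/\omega^2$ and combined with the two inequalities above, gives
\[
\int f\chi^2\le\omega^2\int(\chi')^2+2\omega^{-2}\sum_{a\le A}a|f_a|^2.
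\]
Since $e^f\le1+f+\|f\|_\infty^2$, we obtain \eqref{eq:form}.

Return to the true model, and let $m=\lfloor(1-\varepsilon)n\rfloor$. The sum $\sum_{j=1}^nf(\theta_j)$ is the average, over the $n$ cyclic windows of length $m$, of $n/m$ times the sum over the window. Jensen's inequality, shift invariance, \eqref{eq:dens} and \eqref{eq:FK} yield
\[
\E\exp\sum_{j=1}^nf(\theta_j)\le C\varepsilon^{-1}\exp\{(n^2/m)\lambda(f)\}.
\]
Take $f_a=z_a/(ns_1)$. Since $ns_1^2=2/\omega^2$, it follows that, for all complex $z_a$,
\[
\E\exp\Big(2\Rea\sum_{a\le A}z_aX_a^{12}/s_1\Big)\le C\varepsilon^{-1}\exp\Big\{\frac nm(1+2A\omega^2)\sum_{a\le A}a|z_a|^2\Big\}.
\]
Now let the $z_a$ be independent, centred, circularly symmetric complex Gaussian variables with $\E|z_a|^2=c_a$, and integrate. The left-hand side becomes the expectation in the lemma. The right-hand side stays bounded if $\varepsilon$ is so small that $ac_a<1-\varepsilon$ for all $a\le A$.
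\end{proof}

Call the sequence $x$ \emph{slow} if $\tau_1<\infty$, and $y$ slow if $\tau_2<\infty$. Let $\xi$ collect the slow sequences. Define $\Lambda_n(t)$ as in \eqref{eq:Ln}, but conditioning on $(\sigma,\xi)$. Let $\Lambda_n^b(t)$, $b\ge1$, be computed from independent copies $\xi^b$ of $\xi$ and a common $\sigma$. Given $\sigma$, these are independent and identically distributed, with mean $L_n(t)$. If $\tau_2=\infty$, they all equal $L_n(t)$. With $\Xi^b$ independent copies of $\Xi$, put
\[
K^{bc}(z):=\begin{cases}
z\,\Gamma(\Xi^b,\Xi^c)&\text{if }\tau_1<\infty,\\
z^2\,\Gamma(\Xi^b,\Xi^c)&\text{if }\tau_2<\tau_1=\infty,\\
K(z)&\text{if }\tau_2=\infty.
\end{cases}
\]

\begin{lemma}\label{lem:mom}
Fix $p$ and labels $b_1,\dots,b_p$, not necessarily distinct. There is $\delta>0$ such that
\begin{equation}\label{eq:mom}
\E\prod_{k=1}^p\Lambda_n^{b_k}(t_k)\to\E\exp\sum_{k<l}K^{b_kb_l}(t_kt_l)
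\end{equation}
for all complex $t_k$ with $|t_k|\le1$ and $|t_kt_l|\le\delta$, $k<l$. The left-hand side is uniformly bounded on this set. The convergence also holds for $p=2$ and $t_1=t_2=1$, provided that $\tau_2<\infty$ or $\gamma\sup_aah_a^2<1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Express the $k$th factor using sequences $(x^k,y^k)$. The slow ones are taken from $\xi^{b_k}$, and the others are fresh independent copies. Slow sequences may thus be repeated. Parts (\textit{i}) and (\textit{ii}) of Lemma~\ref{lem:overlap} still apply, since a slow sequence has $s_j=1$ and an unbalanced index stays unbalanced when repeated copies are merged. Part (\textit{iii}) holds with the corresponding copies of $w_j$ repeated.

Averaging over $\sigma$ gives the expression in Lemma~\ref{lem:per}, with
\[
Z_{ij}=\sum_{\ba\ne0}c(\ba)e^{\ii\ba\cdot(\bx_i-\by_j)},\qquad c(\ba):=\prod_{k:a_k\ne0}t_k\hat g_n(a_k).
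\]
By (A2), the sum of $|\ba|^2|c(\ba)|$ over indices with $d$ nonzero entries is $O(\rho_n^d)$. Thus $\eta=O(\rho_n)$, and
\[
\bar Z=\sum_{\ba\ne0}c(\ba)X(\ba)\overline{Y(\ba)},\qquad\sqrt v\le\sum_{\ba\ne0}|c(\ba)|\,\{|X(\ba)|+|Y(\ba)|\}.
\]
Lemma~\ref{lem:overlap}(\textit{i}) gives
\[
\|\sqrt{nv}\|_{\psi_2}\le C\big\{\rho_n+\sqrt n\rho_n^2(s_1+s_2)\big\}
=C\Big(\rho_n+\frac{\gamma_n}{\sqrt n\,s_2}+\frac{\gamma_n}{\sqrt n\,s_1}\Big)\to0.
\]

We next bound the parts of $n\bar Z$ in $\psi_1$-norm. Indices with one nonzero entry contribute $O(\rho_n)$. Those with at least three contribute $O(n\rho_n^3s_1s_2)=O(\rho_n)$. An unbalanced index with exactly two nonzero entries $a,a'$ contributes $o(1)$ by Lemma~\ref{lem:overlap}(\textit{ii}), and at most $C(|a|+|a'|)^2H_{|a|}H_{|a'|}$. By dominated convergence, the total of these is $o(1)$. Only balanced pairs remain. Hence the left-hand side of \eqref{eq:mom} equals
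\begin{equation}\label{eq:Q}
\E\exp\Big(\sum_{k<l}t_kt_lQ_n^{kl}+\epsilon_n\Big),\qquad
Q_n^{kl}:=2\gamma_n\sum_{a\ge1}\frac{|\hat g_n(a)|^2}{\rho_n^2}\,\Rea\frac{X_a^{kl}\overline{Y_a^{kl}}}{s_1s_2},
\end{equation}
where $\|\epsilon_n\|_{\psi_1}\to0$ uniformly in $|t_k|\le1$.

The terms of $Q_n^{kl}$ with $a>A$ have total $\psi_1$-norm at most $C\sum_{a>A}a^2H_a^2$. So the $Q_n^{kl}$ are bounded in $\psi_1$-norm, and they converge jointly in law to the same series in the limits of Lemma~\ref{lem:overlap}(\textit{iii}). For small $\delta$, the integrand in \eqref{eq:Q} is bounded in $L^2$, and we can pass to the limit. If $X$ is one of the Gaussian limits, with $\E|X|^2=a^{-2}$, then
\[
\E\big[\exp\{2c\Rea(X\bar Y)\}\,\big|\,Y\big]=\exp(c^2|Y|^2/a^2).
\]
If $Y$ is also such a Gaussian variable and $|c|<a^2$, the expectation of the right-hand side is $(1-c^2/a^4)^{-1}$. Taking $c=t_kt_l\gamma h_a^2$, and using the independence of the Gaussian limits over $(k,l,a)$, gives \eqref{eq:mom}.

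For the last assertion, it suffices to bound $\E\exp\{(1+\delta')Q_n^{12}\}$ for some $\delta'>0$. If $\tau_2<\infty$, then $|Y_a^{12}/s_2|\le1$. So $Q_n^{12}$ is bounded in $\psi_2$-norm, and any $\delta'$ works. If $\tau_2=\infty$, choose $\delta'$ with $(1+\delta')^2\gamma\sup_aah_a^2<1$. Bound the terms with $a\le A$ by
\[
2\Rea\frac{X_a^{12}\overline{Y_a^{12}}}{s_1s_2}\le|X_a^{12}/s_1|^2+|Y_a^{12}/s_2|^2,
\]
and separate them from the other terms by H\"older's inequality with exponents $1+\delta'$ and $1+1/\delta'$. The first factor is bounded by Lemma~\ref{lem:sharp} and the independence of $x$ and $y$. The second is bounded for large $A$, by the $\psi_1$-bound on the terms with $a>A$.
\end{proof}

Write $K^{bc}(z)=\sum_dK_d^{bc}z^d$. Each matrix $(K_d^{bc})_{b,c}$ is nonnegative definite, with bounded entries. Given the $\Xi^b$, let $(G_d^b)_b$, $d\ge1$, be independent centred Gaussian families with these covariance matrices. For small $|t|$, define
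\[
\Lambda^b(t):=\exp\sum_{d\ge1}\big(t^dG_d^b-t^{2d}K_d^{bb}/2\big).
\]
The right-hand side of \eqref{eq:mom} is then $\E\prod_k\Lambda^{b_k}(t_k)$. Log-normal laws are not determined by their moments, so we apply the method of moments to the Taylor coefficients of the logarithm.

\begin{lemma}\label{lem:coef}
The Taylor coefficients at zero of the $\Lambda_n^b$ converge, jointly in law and with all mixed moments, to those of the $\Lambda^b$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
The convergence in \eqref{eq:mom} is bounded on a polydisc around zero. Cauchy's formula therefore gives convergence of all mixed moments of the coefficients. For a power series with constant term one, the coefficients of its logarithm are universal polynomials in its own coefficients, and conversely. Hence all mixed moments of the coefficients of the $\log\Lambda_n^b$ converge to those of the $\log\Lambda^b$. The latter coefficients are conditionally Gaussian with bounded means and variances, so their joint law is determined by its moments. They are thus weak limits, and the continuous mapping theorem concludes.
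\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Here $K^{bc}$ equals the deterministic series $K$ of \eqref{eq:K} for all $b,c$. Indeed, $|J_a(w_2,w_2')|=1$ when $\tau_2=0$. With distinct labels, the left-hand side of \eqref{eq:mom} is $\E\prod_kL_n(t_k)$. The proof of Lemma~\ref{lem:coef} shows that the coefficients of $\log L_n(t)$ converge jointly to those of $\log\Lambda^1(t)$. This gives the null limit.

Expectations of rank statistics under the alternative are obtained by inserting a factor $L_n(1)$. Lemma~\ref{lem:mom} allows one argument to equal one if the others are small, whatever the finite value of $\gamma$. Thus, boundedly on a polydisc around zero,
\[
\E\Big[L_n(1)\prod_kL_n(t_k)\Big]\to\exp\Big\{\sum_kK(t_k)+\sum_{k<l}K(t_kt_l)\Big\}=\E\prod_k\big\{e^{K(t_k)}\Lambda^1(t_k)\big\}.
\]
By the same argument, under the alternative the coefficients of $\log L_n(t)$ converge to those of $K(t)+\log\Lambda^1(t)$. Summing up to degree $D$ proves the claim.
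\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:low}]
Adding one observation does not change the limits in (A1)--(A3). By Proposition~\ref{prop:HS}, it suffices to treat $\bR_n$.

Suppose first that $\gamma<\infty$ and, if $\tau_2=\infty$, that $\gamma\sup_aah_a^2<1$. Then $K^{bb}$ has radius of convergence larger than one. Since $\E|\Lambda^b(t)|^2=\exp K^{bb}(|t|^2)$, the function $\Lambda^b$ is analytic with values in $L^2$ on a disc of radius larger than one. In particular, its Taylor series converges in $L^2$ at $t=1$.

Let $P_{n,D}^b$ and $P_D^b$ be the sums of the coefficients of $\Lambda_n^b$ and $\Lambda^b$ up to degree $D$. Apply Lemma~\ref{lem:mom} with $p=2$ and $b_1=b_2=b$, at the arguments $(1,1)$, $(1,t)$ and $(t,t')$ for small $t,t'$. With Cauchy's formula, this gives
\[
\lim_{n\to\infty}\E\{\Lambda_n^b(1)-P_{n,D}^b\}^2=\E\{\Lambda^b(1)-P_D^b\}^2.
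\]
The right-hand side tends to zero as $D\to\infty$. By Lemma~\ref{lem:coef}, it follows that $(\Lambda_n^b(1))_{b\le q}$ converges weakly to $(\Lambda^b(1))_{b\le q}$ for every $q$.

If $\tau_2=\infty$, then $L_n=\Lambda_n^1(1)$, and $\log\Lambda^1(1)$ is $\mathcal N(-\Sigma^2/2,\Sigma^2)$ with $\Sigma^2=K(1)$. If $\tau_2<\infty$, we may take $\Lambda^b(1)=\exp\{G(\Xi^b)-\Gamma(\Xi^b,\Xi^b)/2\}$. Conditional independence given $\sigma$ yields
\[
\E\Big\{L_n-\frac1q\sum_{b\le q}\Lambda_n^b(1)\Big\}^2\le\frac1q\,\E\{\Lambda_n^1(1)\}^2\le\frac Cq.
\]
Conditioning on $G$ gives the same bound for $L$ and the $\Lambda^b(1)$. Hence $L_n$ converges weakly to $L$.

The infimum in \eqref{eq:NP} can be restricted to $c\le1/\alpha$, and the expression minimized is uniformly Lipschitz in $c$. Weak convergence of $L_n$ therefore implies convergence of $\bR_n$. For the log-normal limit, the value is the power $\Phi(\Sigma-z_{1-\alpha})$ of the Neyman--Pearson test of $\mathcal N(0,1)$ against $\mathcal N(\Sigma,1)$.

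Next let $\tau_2=\infty$ and $1\le\gamma<\infty$. Proposition~\ref{prop:tests} gives $\liminf\bR_n\ge\Phi(\Sigma_D-z_{1-\alpha})$ for every $D$, and $\Sigma_D^2\ge\sum_{m\le D/2}\gamma^{2m}/m\to\infty$. So $\bR_n\to1$. The same divergence occurs whenever $\gamma h_a^2\ge a^2$ for some $a$.

Finally, let $\gamma=\infty$. Group the observations in pairs. From $(U,V)$ and $(U',V')$, produce $(U,V)$ with probability $t_n$ and $(U,V')$ otherwise. This yields $\lfloor n/2\rfloor$ independent observations with link $1+t_n(g_n-1)$. The operation preserves $\mathcal H_0$ and can be carried out on cyclic ranks. It leaves $(h_a)$ unchanged and multiplies each $\tau_j$ by $\sqrt2$. By the choice of $t_n$, the new sample can be given any finite positive value $\gamma'$ in (A3).

If $\tau_2=\infty$, take $\gamma'=1$. If $\tau_2<\infty$, let $\gamma'\to\infty$. The limit $L$ is then the likelihood ratio of a Gaussian shift with random mean $c\,m(\Xi)$ in a separable Hilbert space, where $\|m(\Xi)\|=1$, the map $m$ does not depend on $\gamma'$, and $c\to\infty$. With probability arbitrarily close to one, the projection of $m(\Xi)$ on some fixed finite-dimensional subspace is nonzero. A chi-square test on that subspace shows that the limiting power tends to one.
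\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The oracle tests uniformity of the angles $W_i:=r_1U_i-r_2V_i$ against $g_n(\cdot+\theta)$, with $\theta$ unknown. By rotation invariance, its maximin power is \eqref{eq:NP} for the average over $\theta$ of $\prod_ig_n(W_i+\theta)$. This product has bounded second moment, and its logarithm is
\[
2\Rea\sum_{a\ge1}\hat g_n(a)e^{\ii a\theta}\sum_{i=1}^ne^{\ii aW_i}-n\sum_{a\ge1}|\hat g_n(a)|^2+o_{\rm P}(1).
\]
By the central limit theorem and the averaging argument of the previous proof, the average converges weakly to the variable $L^{\mathrm O}$ given by Theorem~\ref{thm:low} with $\tau_1=\tau_2=0$ and $\gamma=\lim n\rho_n^2$. This proves the claim when $\tau_1=0$.

If $\tau_1=\infty$, then $\gamma_n\to0$, so $\beta_n\to\alpha$, whereas $L^{\mathrm O}$ is not constant. If $0<\tau_1<\infty$, put $F(\theta):=2\gamma\sum_ah_a^2\cos(a\theta)$. With primes denoting independent copies,
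\[
\E L^2=\E\exp\int_0^1\!\!\int_0^1F\big((w_1-w_1')(u)-(w_2-w_2')(v)\big)\,du\,dv<\int e^F=\E(L^{\mathrm O})^2.
\]
Here we used Jensen's inequality and the fact that the argument of $F$ is uniform on $\T$ for each $(u,v)$. The inequality is strict because $F$ is not constant and, with positive probability, the continuous path $w_1-w_1'$ covers the circle. Thus $L$ and $L^{\mathrm O}$ have different laws. By concave duality, \eqref{eq:NP} as a function of $\alpha$ determines the law of the likelihood ratio. The two limiting powers therefore differ for some $\alpha$.
\end{proof}

\end{document}
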